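# An Integrability Criterion for the Jumps of the Viscosity Subgradient Extragradient Method on Monotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract:** The inertial viscosity subgradient extragradient method converges in norm for every contraction $g$. We study how the number of jumps of size $\varepsilon$ made on the way depends on $g$. Suppose that the space is finite-dimensional or that $g$ is $C^1$. Take weights $(n+1)^{-\alpha}$, $2/3\le\alpha<1$, and inertial tolerances bounded by their squares. Then the method makes $O(\varepsilon^{-2})$ jumps on every solvable monotone Lipschitz problem if and only if the field $u-g(u)$ satisfies the Frobenius integrability condition. For a nonintegrable $C^1$ contraction and any admissible weights, some convex minimization problem forces $\varepsilon^{-2-\kappa}$ jumps, with $\kappa>0$. This first happens in dimension three. For the power weights above, the worst exponent over $C^1$ contractions of $\mathbb R^d$, $d\ge2$, lies between $cd^{1/3}$ and $\lfloor(d+3)/2\rfloor$.

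**Keywords:** variational inequality problem; viscosity method; subgradient extragradient method; fluctuation bound; Frobenius condition

**MSC:** 47H05; 47J20; 47J25; 65K15

## 1. Introduction

Let $E$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $A:H\to H$. The variational inequality problem asks for $\breve u\in E$ with
$$\langle A\breve u,u-\breve u\rangle\ge0\qquad\forall u\in E.\tag{1}$$
Abubakar, Kumam, Rehman and Ibrahim [1] studied the scheme
$$\begin{cases}t_n=u_n+\varrho_n(u_n-u_{n-1}),\\ s_n=P_E(t_n-\lambda_nAt_n),\\ T_n=\{x:\langle t_n-\lambda_nAt_n-s_n,x-s_n\rangle\le0\},\\ z_n=P_{T_n}(t_n-\lambda_nAs_n),\\ u_{n+1}=\gamma_ng(z_n)+(1-\gamma_n)z_n.\end{cases}\tag{2}$$
It combines inertia with the method of Censor et al. [2], a self-adaptive step size as in [3], and Moudafi's viscosity step [4]. Theorem 2 of [1] gives strong convergence and leaves the contraction $g$ free.

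We ask how far this theorem can be made quantitative. There is no uniform rate of convergence, since multiplying $A$ by a small constant delays the iterates arbitrarily. One can still try to bound the number of times the iterates move by at least $\varepsilon$.

For ergodic averages in Hilbert space this number is $O(\varepsilon^{-2})$ [5,6]. The same holds for the implicit regularization path with constant $g$, by an argument of Halpern [7] that was quantified in [8]. For viscosity iterations, Refs. [9–11] give rates of metastability, which are a weaker kind of information. A related question concerns the squared increments of nested Galerkin approximations. Their sums grow sublinearly [12,13] and can diverge in infinite dimensions [14]. In the plane, regularization paths can have infinite length [15]. These results do not say which contractions obey the $\varepsilon^{-2}$ law, or whether it can fail in a fixed dimension.

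We answer both questions when $H$ is finite-dimensional or $g$ is $C^1$. The law holds exactly when $g'(u)$ is symmetric on the hyperplane orthogonal to $u-g(u)$. It therefore holds for all contractions of the plane, while in $\mathbb R^3$ it fails for linear contractions of arbitrarily small norm. Our upper bounds concern monotone operators and the weights in Assumption 2 below. Our lower bounds hold for all admissible weights, and use only gradients of convex functions.

Several ideas are borrowed. Comparison with the regularization path goes back to Bruck [16]. Lemma 7 adapts the classical proof of the Frobenius theorem; see [17] for its Lipschitz version. The gain obtained from small loops in Section 4.1 is the phenomenon behind the vertical curves of dimension greater than two in the Heisenberg group, constructed by Antonelli and Young [18]. Section 4.2 uses the low-rank approximation of the greater-than matrix from [19].

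Section 2 collects definitions and tools. Section 3 proves the upper bounds, and Section 4 constructs the examples.

## 2. Preliminaries

Throughout, $\dim H\ge2$ and $g:H\to H$ is a contraction with constant $\tau<1$ and fixed point $o$. Put
$$F=I-g,\qquad m=1-\tau,\qquad S(x,y)=\langle Fx,y-x\rangle.$$
Then
$$\langle Fx-Fy,x-y\rangle\ge m\|x-y\|^2,\qquad\|Fx-Fy\|\le2\|x-y\|,\tag{3}$$
$$S(x,z)=S(x,y)+S(y,z)-\langle Fy-Fx,z-y\rangle.\tag{4}$$
The positive constants $c,C$ may change from line to line, and $0<\varepsilon\le1$.

**Definition 1.**

1. *For a sequence $x=\{x_n\}$, $J_\varepsilon(x)$ is the supremum of the numbers $N$ for which there are indices $i_1<j_1\le i_2<j_2\le\dots\le i_N<j_N$ with $\|x_{j_k}-x_{i_k}\|\ge\varepsilon$ for all $k$.*
2. *A sequence is a chain if $S(x_i,x_j)\ge0$ whenever $i<j$.*
3. *Let $H$ be finite-dimensional or let $g$ be $C^1$. We call $g$ integrable if*
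$$\langle g'(x)a,b\rangle=\langle g'(x)b,a\rangle\qquad\text{for all }a,b\perp Fx.\tag{5}$$
*This is required for almost every $x\ne o$ in the first case, and for every $x\ne o$ in the second.*

In finite dimensions $g'$ exists almost everywhere by Rademacher's theorem. For $C^1$ maps the set where (5) fails is open, so the two cases are consistent. In terms of the form $\theta=\langle Fx,dx\rangle$, condition (5) reads $\theta\wedge d\theta=0$.

**Lemma 1.** *For any sequences, $J_\varepsilon(x+y)\le J_{\varepsilon/2}(x)+J_{\varepsilon/2}(y)$. Moreover,*
$$J_\varepsilon(x)\le\frac4\varepsilon\sum_{n:\ \max\{\|x_n\|,\|x_{n+1}\|\}\ge\varepsilon/4}\|x_{n+1}-x_n\|.$$

**Proof.** The first assertion follows from the triangle inequality. For the second, one end of each jump has norm at least $\varepsilon/2$. Walk from that end until the norm falls below $\varepsilon/4$ or the other end is reached. All the steps taken occur in the sum, and their total length is at least $\varepsilon/4$. □

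**Lemma 2.** [20] *Let $A$ be monotone and Lipschitz, and let $N_E$ be the normal cone operator. Then $B=A+N_E$ is maximal monotone, its zeros are the solutions of (1), and its graph is sequentially weak-strong closed. For $\eta>0$, $B+\eta F$ has exactly one zero. For $\lambda,\gamma>0$, the map $(I+\lambda B+\gamma F)^{-1}$ is defined on $H$ and is $(1+m\gamma)^{-1}$-Lipschitz.*

**Lemma 3.** *Let $0<\gamma_n\to0$ and $\sum\gamma_n=\infty$. Let $a_n\ge0$ satisfy $a_{n+1}\le(1-c\gamma_n)a_n+\gamma_nb_n$ for large $n$.*

*(i) If $\limsup b_n\le0$, then $a_n\to0$.*

*(ii) If $\gamma_n=(n+1)^{-\alpha}$ with $\alpha<1$, and $b_n\le Cn^{-s}$ with $s>0$, then $a_n=O(n^{-s})$.*

Part (i) is in [21]. Part (ii) follows by induction, since $(1-c\gamma_n/2)n^{-s}\le(n+1)^{-s}$ for large $n$.

**Lemma 4.** [22] *Given $N\ge2$ vectors of norm at most one and $0<\delta<1$, some linear map into $\mathbb R^n$, $n\le C\delta^{-2}\log N$, changes their inner products by at most $\delta$. Here $C$ is absolute.*

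## 3. Jump Bounds for the Viscosity Subgradient Extragradient Scheme

**Assumption 1.** *The operator $A$ is monotone and $L$-Lipschitz on $H$, and the solution set $\Gamma$ of (1) is nonempty.*

**Algorithm 1** (Algorithm 2 of [1]).

**Initialization:** Choose $u_0,u_1\in H$, $\lambda_1>0$, $\mu\in(0,1)$ and $\varrho\ge0$. Choose $\gamma_n\in(0,1)$ with $\gamma_n\to0$ and $\sum\gamma_n=\infty$, and $0<\zeta_n=o(\gamma_n)$.

**Step 1.** Put $\varrho_n=\min\{\varrho,\zeta_n/\|u_n-u_{n-1}\|\}$, with $\varrho_n=\varrho$ if $u_n=u_{n-1}$.

**Step 2.** Compute $u_{n+1}$ by (2).

**Step 3.** With $r_n^2=\|t_n-s_n\|^2+\|z_n-s_n\|^2$, put
$$\lambda_{n+1}=\min\Big\{\lambda_n,\frac{\mu r_n^2}{2\langle At_n-As_n,z_n-s_n\rangle}\Big\}$$
if the denominator is positive, and $\lambda_{n+1}=\lambda_n$ otherwise.

**Remark 1.** The numerator is printed in [1] as a difference of squares, which can be negative. We use the sum, as in [3]. We also omit the stopping test, so that the sequence is infinite. The fraction in Step 3 is at least $\mu/L$. Hence $\lambda_n\ge\lambda_*:=\min\{\lambda_1,\mu/L\}$, and the step size is constant if $\lambda_1L\le\mu$. The numbers $\chi_n=\lambda_n/\lambda_{n+1}-1\ge0$ satisfy $\sum\chi_n\le\lambda_1/\lambda_*$.

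**Lemma 5.** *Under Assumption 1, there is $C=C(L,\lambda_1,\mu)$ such that, for $y\in E$ and $w\in By$,*
$$\|z_n-y\|^2+(1-\mu)r_n^2\le(1+C\chi_n)\|t_n-y\|^2+C\|w\|^2+2\lambda_n\langle w,y-s_n\rangle.\tag{6}$$

**Proof.** Since $E\subset T_n$, the projection inequality gives
$$\|z_n-y\|^2\le\|t_n-y\|^2-r_n^2+2\langle t_n-\lambda_nAs_n-s_n,z_n-s_n\rangle+2\lambda_n\langle As_n,y-s_n\rangle.$$
As $z_n\in T_n$, the third term on the right is at most
$$2\lambda_n\langle At_n-As_n,z_n-s_n\rangle\le\mu(1+\chi_n)r_n^2.$$
Monotonicity of $B$ gives $\langle As_n,y-s_n\rangle\le\langle w,y-s_n\rangle$. Finally, $y=P_E(y-\lambda_nAy+\lambda_nw)$ and $s_n=P_{T_n}(t_n-\lambda_nAt_n)$. Projections are nonexpansive, so $r_n\le C(\|t_n-y\|+\|w\|)$. Use this to bound $\mu\chi_nr_n^2$. □

The next assumption is used only for upper bounds.

**Assumption 2.** *$\gamma_n=(n+1)^{-\alpha}$ with $2/3\le\alpha<1$, and $\zeta_n\le\gamma_n^2$.*

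Let $R$ bound $\|u_1-o\|$ and $\operatorname{dist}(o,\Gamma)$. We call $\tau,L,\lambda_1,\mu,\alpha,R$ the *data*.

**Lemma 6.** *Under Assumptions 1 and 2, there is a chain $\bar x$ with $\|\bar x_n-o\|\le C$ and $J_\varepsilon(u-\bar x)\le C\varepsilon^{-2}$, where $C$ depends only on the data.*

**Proof.** Let $p=P_\Gamma o$, and let $x(\eta)$ be the zero of $B+\eta F$. Monotonicity gives $m\|x(\eta)-p\|\le\|Fp\|$ and, for $\eta'<\eta$,
$$(\eta-\eta')\,S(x(\eta),x(\eta'))\ge m\eta'\|x(\eta')-x(\eta)\|^2.\tag{7}$$
In particular, $x(\eta)$ is a Lipschitz function of $\log\eta$. Put
$$\eta_n=\gamma_n/\lambda_n,\qquad\bar\eta_n=\min_{j\le n}\eta_j,\qquad x_n=x(\eta_n),\qquad\bar x_n=x(\bar\eta_n).$$
By (7), $\bar x$ is a chain. Also $\|x_{n+1}-x_n\|\le C(1/n+\chi_n)$. We pass from $\bar x$ to $u$ in three claims.

**Claim I:** $J_\varepsilon(x-\bar x)\le C/\varepsilon$.

The numbers $D_n=\log(\eta_n/\bar\eta_n)\ge0$ satisfy $D_1=0$ and $D_{n+1}-D_n\le\chi_n$. Thus $\sum|D_{n+1}-D_n|\le C$. Either $\bar\eta_{n+1}=\bar\eta_n$ or $D_{n+1}=0$. In both cases the $n$th increment of $x-\bar x$ has norm at most $C|D_{n+1}-D_n|$. The claim follows.

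Now let $y_0=x_1$, and define $y_n$ by
$$y_{n-1}-y_n=\lambda_nw_n+\gamma_nFy_n,\qquad w_n\in By_n.\tag{8}$$
Note that $y_1=x_1$. The sequence is bounded, because Lemma 2 gives $(1+m\gamma_n)\|y_n-p\|\le\|y_{n-1}-p\|+\gamma_n\|Fp\|$.

**Claim II:** $\|y_n-y_{n-1}\|\le C\gamma_n$ and $J_\varepsilon(y-x)\le C\varepsilon^{-2}$.

Put $v_n=(y_n-y_{n-1})/\lambda_n=-w_n-\eta_nFy_n$. From $\langle w_{n+1}-w_n,v_{n+1}\rangle\ge0$ and (3),
$$(1+m\gamma_{n+1})\|v_{n+1}\|\le\|v_n\|+C|\eta_{n+1}-\eta_n|\le\|v_n\|+C\gamma_n(1/n+\chi_n).$$
The resolvent defining $y_{n+1}$ fixes $x_{n+1}$, so
$$(1+m\gamma_{n+1})\|y_{n+1}-x_{n+1}\|\le\|y_n-x_n\|+C(1/n+\chi_n).$$
Let $V_n=\|y_n-x_n\|+\|v_n\|/\gamma_n$. Since $\gamma_n/\gamma_{n+1}\le1+1/n$ and $n\gamma_n\to\infty$, for large $n$ we have
$$V_{n+1}\le(1-m\gamma_n/2)V_n+C/n+C\chi_n.$$
Define $\beta_1=0$ and $\beta_{n+1}=(1-m\gamma_n/2)\beta_n+C\chi_n$. Then $\beta_n\le C$ and $\sum\gamma_n\beta_n\le C$. Lemma 3(ii), applied to $(V_n-\beta_n)_+$, gives
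$$V_n\le Cn^{\alpha-1}+\beta_n.$$
Hence $\|y_n-y_{n-1}\|\le C(1/n+\gamma_n\beta_n)\le C\gamma_n$.

The increments of $y-x$ are therefore bounded by $C/n$ plus a summable sequence. If $\|y_n-x_n\|\ge\varepsilon/4$, then $n\le(C/\varepsilon)^{1/(1-\alpha)}$ or $\beta_n\ge\varepsilon/8$. The sum of $1/n$ over these indices is at most $C/\varepsilon$. Lemma 1 proves the claim.

**Claim III:** $J_\varepsilon(u-y)\le C\varepsilon^{-2}$.

Taking $y=p$ and $w=0$ in (6) gives $\|z_n-p\|\le(1+C\chi_n)(\|u_n-p\|+\zeta_n)$. Also
$$\|u_{n+1}-p\|\le(1-m\gamma_n)\|z_n-p\|+\gamma_n\|Fp\|.\tag{9}$$
Since $\chi_n$ and $\zeta_n$ are summable, the iterates are bounded.

Put $e_n=\|u_n-y_{n-1}\|$. By (8) and Claim II, $\|w_n\|\le C\gamma_n$ and
$$\|t_n-y_n\|^2+2\lambda_n\langle w_n,y_n-s_n\rangle\le\|t_n-y_{n-1}\|^2+2\gamma_n\langle Fy_n,z_n-y_n\rangle+C\gamma_nr_n.$$
Expanding $u_{n+1}=z_n-\gamma_nFz_n$ and using (3) gives
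$$(1+2m\gamma_n)e_{n+1}^2\le\|z_n-y_n\|^2-2\gamma_n\langle Fy_n,z_n-y_n\rangle+C\gamma_n^2.$$
Combine these with (6) at $(y_n,w_n)$ and with $\|t_n-u_n\|\le\gamma_n^2$. The terms containing $Fy_n$ cancel, and Young's inequality yields
$$(1+2m\gamma_n)e_{n+1}^2+\tfrac{1-\mu}2r_n^2\le(1+C\chi_n)e_n^2+C\gamma_n^2.\tag{10}$$
After division by the bounded products $\prod_{j\le n}(1+C\chi_j)$, Lemma 3(ii) gives $e_n^2\le Cn^{-\alpha}$. Summing (10) then gives $\sum_{N\le n<2N}r_n^2\le CN^{1-2\alpha}$. By the Cauchy–Schwarz inequality on dyadic blocks, $\sum_{n\le N}r_n\le CN^{1-\alpha}$.

The sequence $u-y$ thus has terms of norm at most $Cn^{-\alpha/2}$ and increments of norm at most $C(r_n+\gamma_n)$. By Lemma 1 and $\alpha\ge2/3$,
$$J_\varepsilon(u-y)\le C\varepsilon^{-1-2(1-\alpha)/\alpha}\le C\varepsilon^{-2}.$$
The three claims and Lemma 1 complete the proof. □

**Lemma 7.** *If $g$ is integrable, every chain satisfies*
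$$\sum_j\|x_{j+1}-x_j\|^2\le C(\tau)\sup_j\|x_j-o\|^2.$$

**Proof.** We may assume that the chain is finite, that $o=0$, and that $H=\mathbb R^d$. Indeed, in the $C^1$ case we can replace $g$ by $P_Vg|_V$ for a finite-dimensional subspace $V$ containing the chain. This preserves (5) and the values of $S$ on $V$.

Delete any initial zeros, which costs one term of the sum. Then $\langle Fx_1,x_j\rangle\ge\langle Fx_1,x_1\rangle>0$ for all $j$. After a rotation, the chain lies in the open upper half-space $W$.

Use the coordinates $x=e^s\omega(y)$, where $y\in\mathbb R^{d-1}$ and
$$\omega(y)=\frac{(2y,\,1-\|y\|^2)}{1+\|y\|^2}.$$
Then $W$ corresponds to $\|y\|<1$. With $f=e^{-s}Fx$,
$$\theta=Q\,(ds-\langle b,dy\rangle),\qquad Q=\langle Fx,x\rangle\in[me^{2s},2e^{2s}],\qquad b=-\frac{\omega'(y)^Tf}{\langle f,\omega(y)\rangle}.$$
The map $b$ is Lipschitz. Since $\|f\|\le2$, $\|\partial_sf\|\le4$ and $\|\omega'\|\le2$, both $\|b\|$ and $\|\partial_sb\|$ are at most $C(\tau)$. The fields $\partial_i+b_i\partial_s$ span $\ker\theta$, so (5) says that
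$$\mathcal R_{ij}:=\partial_ib_j-\partial_jb_i+b_i\partial_sb_j-b_j\partial_sb_i=0\quad\text{a.e.}$$

Mollify $b$ at scale $\delta$ to obtain $b^\delta$. The two bounds persist. Because $b$ is Lipschitz, both $b^\delta-b$ and $b_i^\delta\partial_sb_j^\delta-(b_i\partial_sb_j)^\delta$ are uniformly $O(\delta)$. The expressions $\mathcal R^\delta_{ij}$ formed from $b^\delta$ are therefore $O(\delta)$.

For $\|y\|<1$, solve $\partial_th=\langle b^\delta(h,ty),y\rangle$ with $h(0)=\sigma$. The functions $Z_i=\partial_{y_i}h-t\,b_i^\delta(h,ty)$ satisfy
$$Z_i(0)=0,\qquad\partial_tZ_i=\langle\partial_sb^\delta,y\rangle Z_i+t\sum_j\mathcal R^\delta_{ij}y_j.$$
Consequently $G(y,\sigma)=h(1)$ satisfies
$$\nabla_yG=b(G,y)+O(\delta),\qquad|G-\sigma|\le C(\tau),\qquad|\log\partial_\sigma G|\le C(\tau).$$
Solve $s=G(y,\sigma)$ for $\sigma$, and put $\Psi=e^{2\sigma}$. Uniformly on compact subsets of $W$,
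$$\nabla\Psi=\rho F+O(\delta),\qquad\rho=\frac{2e^{2\sigma}}{Q\,\partial_\sigma G}\ge c(\tau),\qquad0<\Psi(x)\le C(\tau)\|x\|^2.$$
For consecutive points $x,x'$ of the chain, (3) gives $\langle F(x+t(x'-x)),x'-x\rangle\ge mt\|x'-x\|^2$. Integration over $0\le t\le1$ yields
$$\Psi(x')-\Psi(x)\ge c(\tau)\|x'-x\|^2-O(\delta).$$
Sum over the chain and let $\delta\to0$. □

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $g$ be integrable. Then Algorithm 1 satisfies $J_\varepsilon(u)\le C\varepsilon^{-2}$, where $C$ depends only on the data.*

**Proof.** A subsequence of a chain is a chain. Lemma 7 therefore gives $J_\varepsilon(\bar x)\le C\varepsilon^{-2}$ for the chain of Lemma 6. Apply Lemma 1. □

### Finite-Dimensional Analysis

Without integrability, the dimension still bounds the exponent, however close $\tau$ is to one.

**Theorem 2.** *Let Assumptions 1 and 2 hold, let $H=\mathbb R^d$, and let $g$ be $C^1$. For every $p>\lfloor(d+3)/2\rfloor$, we have $J_\varepsilon(u)\le C\varepsilon^{-p}$, where $C$ depends only on the data, $d$, $g$ and $p$.*

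**Proof.** By Lemma 6, it suffices to treat a finite chain in a fixed ball about $o=0$. Put $k=\lfloor(d-1)/2\rfloor$, so that $p>k+2$, and define
$$D(x,y)=\|x-y\|+|S(x,y)|^{1/2}.$$
By (3) and (4), $D(y,x)\le3D(x,y)$ and $D(x,z)\le2(D(x,y)+D(y,z))$. If $x,y,z$ is a chain, then (4) gives
$$S(x,z)\ge m\|y-x\|^2-2\|y-x\|\,\|z-x\|,$$
whence $\|y-x\|\le CD(x,z)$. The initial points of different $\varepsilon$-jumps are thus $c\varepsilon$-separated for $D$. Let $X$ be the part of the chain in the annulus $1\le\|x\|\le2$.

**Claim:** There is $C_0$ with the following property. For each $\sigma\in(0,1)$ and all sufficiently small $\ell$, the part of $X$ in a $D$-ball of radius $\ell$ centered in $X$ is covered by $C_0\sigma^{-k-2}$ such balls of radius $\sigma\ell$.

Let $x_0$ be the center. Select points greedily, in the order of the chain, so that $D(x,x')>\sigma\ell$ whenever $x$ is selected before $x'$. It suffices to count the selected points.

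Put $M=F'(x_0)$ and $V=(Fx_0)^\perp$. For $x$ in the ball, let $w=P_V(x-x_0)$. Since $\|Fx_0\|\ge m$, we have $x-x_0=w+O(\ell^2)$. Hence, uniformly in $x_0$,
$$S(x,x')=\langle Fx_0,x'-x\rangle+\langle Mw,w'-w\rangle+o(\ell^2).$$
The skew form $\langle Ma,b\rangle-\langle Mb,a\rangle$ vanishes on some subspace $V_0$ of codimension at most $k$ in $V$. Sort the selected points by the component of $w$ orthogonal to $V_0$, using at most $C(\ell/\delta)^k$ cells of diameter $\delta\le\ell$.

Within one cell, write $w=v+a+q$ with $v$ fixed, $a\in V_0$ and $\|q\|\le\delta$. Define
$$\Psi(x)=S(x_0,x)+\langle Mv,w\rangle+\tfrac12\langle Ma,a\rangle+\langle Ma,q\rangle.$$
Then $|\Psi|\le C\ell^2$. If $x$ precedes $x'$ in this cell, then
$$\begin{aligned}\Psi(x')-\Psi(x)&=S(x,x')+\tfrac12\langle M(a'-a),a'-a\rangle\\&\quad+\langle M(a'-a),q'\rangle-\langle Mq,w'-w\rangle+o(\ell^2)\\&\ge cD(x,x')^2-C\delta^2-o(\ell^2).\end{aligned}$$
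Take $\delta$ to be a small constant multiple of $\sigma\ell$, and then take $\ell$ small. Each increment is at least $c\sigma^2\ell^2$, so a cell contains at most $C\sigma^{-2}$ selected points. This proves the claim.

Fix $\sigma$ with $C_0\sigma^{-k-2}\le\sigma^{-p}$ and iterate the claim. It follows that $X$ contains at most $C\varepsilon^{-p}$ initial points of jumps.

The argument applies uniformly to the maps $x\mapsto F(tx)/t$ for bounded $t>0$, whose derivatives are equicontinuous on bounded sets. So the annulus $t\le\|x\|\le2t$ contains at most $C(t/\varepsilon)^p$ initial points when $t\ge c\varepsilon$. For small $c$, the ball $\|x\|\le c\varepsilon$ contains at most one. Summing over dyadic annuli completes the proof. □

## 4. Examples and Lower Bounds

In this section, the starting points and parameters are any fixed ones allowed in Algorithm 1. A *gradient problem* is a problem (1) with $E=H$ and $A=\nabla f$, where $f$ is convex, has a minimizer and has a Lipschitz gradient. Such a problem satisfies Assumption 1.

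We first show that the algorithm can be made to follow any bounded chain.

**Lemma 8.** *For every bounded infinite chain $x$, there is a gradient problem whose iterates satisfy $J_{\varepsilon/2}(u)\ge J_\varepsilon(x)-C/\varepsilon$.*

**Proof.** Let $H_i=\{y:S(x_i,y)\ge0\}$. A weak cluster point of the chain lies in every $H_i$. For positive numbers $\delta_i$ with $\sum\delta_i\le\mu/\lambda_1$, put
$$A_j=\sum_{i\le j}\delta_i(I-P_{H_i}),\qquad A=\sum_{i\ge1}\delta_i(I-P_{H_i}).$$
These are gradients of sums of the functions $\frac{\delta_i}2\operatorname{dist}(\cdot,H_i)^2$. By Remark 1, each gives the constant step size $\lambda_1$. The zero set of $A_j$ is $\bigcap_{i\le j}H_i$. It contains $x_j$, and $S(x_j,\cdot)\ge0$ on it.

The iterates for $A_j$ converge to $x_j$. This is a case of [1, Theorem 2], and we include the short argument. They are bounded by (6) and (9) with $p=x_j$. For $a_n=\|u_n-x_j\|^2$ and large $n$, (3) and (6) give
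$$a_{n+1}\le(1-2m\gamma_n)a_n+\gamma_nb_n,\qquad b_n=-2S(x_j,z_n)-\frac{(1-\mu)r_n^2}{2\gamma_n}+o(1).$$
Along any subsequence on which $b_n$ is bounded below, $r_n\to0$. Then $A_jt_n\to0$ and $z_n-t_n\to0$, so the weak cluster points of $z_n$ along it are zeros of $A_j$. Thus $\limsup b_n\le0$, and Lemma 3(i) gives $a_n\to0$.

For fixed $n$, the iterate $u_n$ depends continuously on $\{\delta_i\}\in\ell^1$. Indeed, the maps $I-P_{H_i}$ are nonexpansive and uniformly bounded on bounded sets, and the inertial term is a continuous function of $u_n-u_{n-1}$.

We now choose the $\delta_j$ inductively. Given $\delta_1,\dots,\delta_j$, choose $n_j>n_{j-1}$ so that the $n_j$th iterate for $A_j$ is within $2^{-j-1}$ of $x_j$. Then require $\sum_{i>j}\delta_i$ to be so small that this iterate moves by at most $2^{-j-1}$. Each $\delta_i$ is subject to only finitely many requirements.

The iterates for $A$ satisfy $\|u_{n_j}-x_j\|\le2^{-j}$. The sequence of these errors has finite length, so Lemma 1 gives the result. □

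### 4.1. Lower Bounds for a Given Contraction

Fix an even integer $K\ge122$, and put $r=1/(10K)$ and $\rho=11r/\sqrt K\le r$. An ordered pair $(x,y)$ is a *link of weight $h$* if
$$h=S(x,y)>0,\qquad\|y-x\|\le\rho\sqrt h.$$
To *subdivide* a link, choose $a,b\perp Fx$, where either $a,b$ are orthonormal, or $\|a\|=1$ and $b=0$. For $0\le j\le K$, put
$$x^j=x+\frac jK(y-x)+r\sqrt h\,p_j,\qquad p_j=\Big(\cos\frac{2\pi j}K-1\Big)a+\sin\frac{2\pi j}K\,b.$$
The pairs $(x^j,x^{j+1})$ are its *children*.

Write $\Delta_j=x^{j+1}-x^j$ and $h_j=S(x^j,x^{j+1})$. Then
$$\|x^j-x\|\le3r\sqrt h,\qquad\|\Delta_j\|\le\frac{(1+2\pi)r\sqrt h}K,\qquad h_j=\frac hK+\langle Fx^j-Fx,\Delta_j\rangle.\tag{11}$$
By (3), it follows that
$$\frac h{2K}\le h_j\le\frac{2h}K.\tag{12}$$
Since $\sqrt2(1+2\pi)<11$, the children are links. By (11) and (12), all points obtained from repeated subdivision lie within $\sqrt h$ of $x$.

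A *base segment* is $\xi(t)=x_*+te$, $0\le t\le T$, where $\|e\|=1$, $f_*:=\langle Fx_*,e\rangle>0$ and $T\le\rho^2f_*$. For $s<t$, the pair $(\xi(s),\xi(t))$ is a link, with weight between $f_*(t-s)$ and $(f_*+2T)(t-s)$.

**Lemma 9.** *Take an increasing sequence of nonoverlapping subsegments of a base segment, and apply finitely many subdivisions within each. The resulting points, in their natural order, form a bounded chain.*

**Proof.** Let $x$ precede $y$. The stretch between them is a concatenation of at most one link of the base segment and of maximal links created by subdivision. Each link of the second kind has a parent containing $x$ or $y$ in its interior, in the sense of the order. Let $h_i$ be the weights in this concatenation, and let $h_*$ be their maximum.

The parents containing $x$ are nested. By (12), the largest one that contributes a child has weight at most $2Kh_*$, and the weights decrease by a factor of at least $K/2$ per generation. Their children therefore contribute at most $4K\sqrt{h_*}$ to $\sum\sqrt{h_i}$. The same holds for $y$, so $\sum\sqrt{h_i}\le9K\sqrt{h_*}$. Repeated use of (4), together with (3), gives
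$$S(x,y)\ge\sum h_i-\Big(\rho\sum\sqrt{h_i}\Big)^2\ge(1-81K^2r^2)h_*>0.\qquad\square$$

A failure of (5) allows each subdivision to increase the total weight.

**Lemma 10.** *Given $\beta>0$, one can choose $K$ and $q>1$ as follows. Let $\|M\|\le2$ and $0<\sigma<h_0$. Start from a link of weight $h_0$, and subdivide as long as a link has weight greater than $\sigma$. Suppose that each subdivision uses orthonormal $a,b$ and satisfies*
$$\langle Ma,b\rangle-\langle Mb,a\rangle>\beta,\qquad\max_j\|Fx^j-Fx-M(x^j-x)\|\le r\sqrt{h/K}.\tag{13}$$
*Then the process ends with at least $(h_0/\sigma)^q$ links, each of length at least $r\sqrt\sigma/K$.*

**Proof.** With absolute implied constants,
$$x^j-x=r\sqrt h\,\big(p_j+O(K^{-1/2})\big),\qquad\Delta_j=r\sqrt h\,\big(p_{j+1}-p_j+O(K^{-3/2})\big).$$
By (11) and (13),
$$\sum_jh_j-h=r^2h\Big(\sum_j\langle Mp_j,p_{j+1}-p_j\rangle+O(K^{-1/2})\Big).$$
The last sum is within $O(1/K)$ of the integral around the circle,
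$$\oint\langle Mp,dp\rangle=\pi\big(\langle Ma,b\rangle-\langle Mb,a\rangle\big).$$
For $K$ large in terms of $\beta$, we obtain $\sum h_j\ge(1+\beta r^2)h$.

Define $q>1$ by $(2K)^{q-1}=1+\beta r^2$. Then (12) gives $\sum h_j^q\ge h^q$, and also shows that the process terminates. The final weights are at most $\sigma$, and their $q$th powers sum to at least $h_0^q$. This proves the count.

Every final link has a parent of weight $h>\sigma$. Its length is at least $r\sqrt h\,(2\sin(\pi/K)-1/K)\ge r\sqrt\sigma/K$. □

**Theorem 3.** *Fix any starting points and parameters allowed in Algorithm 1.*

*(i) For every contraction $g$, some gradient problem has $J_\varepsilon(u)\ge c\varepsilon^{-2}/\log^2(1/\varepsilon)$ for all small $\varepsilon$.*

*(ii) If $g$ is $C^1$ and not integrable, there is $\kappa=\kappa(g)>0$ such that some gradient problem has $J_\varepsilon(u)\ge\varepsilon^{-2-\kappa}$ for all small $\varepsilon$.*

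*(iii) If $H$ is finite-dimensional and $g$ is not integrable, some gradient problem has $\limsup_{\varepsilon\to0}\varepsilon^2J_\varepsilon(u)=\infty$.*

**Proof.** By Lemma 8, it suffices to construct bounded chains with these properties. In each case the chain property follows from Lemma 9.

(i) On any base segment, take consecutive subsegments of lengths $c/(j\log^2(j+1))$, $j\ge1$. Subdivide each once, with $b=0$. A link of weight $h$ gives the jump $\|x^{K/2}-x\|\ge r\sqrt h$. Counting the indices $j$ for which this is at least $\varepsilon$ proves (i).

For the other parts, call $x_0\ne o$ *$\beta$-twisted* if $M=F'(x_0)$ exists and the first inequality of (13) holds for some orthonormal $a,b\perp Fx_0$. By continuity of $F$, every $x$ near $x_0$ then admits such a pair orthogonal to $Fx$, with the same $M$.

(ii) There is a $\beta$-twisted point $x_0$ for some $\beta>0$. Choose $K,q$ by Lemma 10. Since $F$ is $C^1$,
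$$\|Fy-Fx-M(y-x)\|\le\frac{\|y-x\|}{3\sqrt K}$$
on a ball about $x_0$. On a sufficiently short base segment starting at $x_0$, all subdivisions can therefore be made to satisfy (13).

Take subsegments of lengths $T/(2k^2)$, and subdivide the $k$th down to $\sigma=4^{-k}$. For large $k$ this gives at least $c(4^k/k^2)^q$ jumps of size at least $r2^{-k}/K$. Thus (ii) holds for any $0<\kappa<2q-2$.

(iii) For some $\beta>0$, the $\beta$-twisted points form a set of positive measure. Choose $K,q$ by Lemma 10. Some ball meets this set in positive measure and admits a unit vector $e$ with $\langle F,e\rangle\ge c$ throughout the ball. By Fubini's theorem, there is a base segment for which
$$Z=\{t:\xi(t)\text{ is }\beta\text{-twisted}\}$$
has positive measure. Choose consecutive open intervals $I_1,I_2,\dots$ in $[0,T]$ with $m_k:=|Z\cap I_k|>0$.

Fix $k$ and $0<\delta<f_*$. For $t\in Z\cap I_k$, subdivide $(\xi(t),\xi(t+\ell))$ down to $\sigma=\delta\ell$, using $M=F'(\xi(t))$. All points lie within $C\sqrt\ell$ of $\xi(t)$, so the linearization error in (13) is $o(\sqrt\ell)$. Every subdivided link has weight greater than $\delta\ell$. Hence there is $\ell(t)>0$ such that, for $\ell\le\ell(t)$, condition (13) holds throughout and $[t,t+\ell]\subset I_k$.

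Choose $\ell<1/k$ so small that $\{t\in Z\cap I_k:\ell(t)\ge\ell\}$ has outer measure at least $m_k/2$. A maximal $\ell$-separated subset has at least $m_k/(4\ell)$ points. Subdivide the corresponding nonoverlapping subsegments. For $\varepsilon=r\sqrt{\delta\ell}/K$, Lemma 10 gives
$$\varepsilon^2J_\varepsilon\ge\frac{r^2\delta\ell}{K^2}\cdot\frac{m_k}{4\ell}\Big(\frac{f_*}\delta\Big)^q=c\,m_k\delta^{1-q}.$$
Choose $\delta=\delta_k$ so that the right side is at least $k$. Doing this in every $I_k$ produces the required chain. □

**Corollary 1.** *Let $H$ be finite-dimensional or let $g$ be $C^1$, and let Assumption 2 hold. Then Algorithm 1 makes $O(\varepsilon^{-2})$ jumps on every problem satisfying Assumption 1 if and only if $g$ is integrable. Every contraction of the plane has this property. If $\dim H\ge3$, an affine contraction has it if and only if its linear part is self-adjoint.*

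**Proof.** The equivalence follows from Theorems 1 and 3. In the plane, the vectors $a,b$ in (5) are parallel. If $\dim H\ge3$, any two vectors are orthogonal to some nonzero vector, and that vector equals $Fx$ for some $x\ne o$ because $F$ is onto. □

**Example 1.** Let $g=\tau Q$ on $\mathbb R^3$, where $Q$ is a rotation through an angle that is not a multiple of $\pi$. Under Assumptions 1 and 2, the worst jump exponent lies in $(2,3]$ for every $0<\tau<1$. For the corresponding map of the plane, it equals $2$.

### 4.2. Growth of the Exponent with the Dimension

**Theorem 4.** *There is an absolute constant $c>0$ such that every $\mathbb R^d$, $d\ge2$, has an affine contraction with the following property. For any starting points and parameters allowed in Algorithm 1, some gradient problem satisfies $J_\varepsilon(u)\ge\varepsilon^{-cd^{1/3}}$ for all small $\varepsilon$.*

**Proof.** By Theorem 3(i), we may assume that $d$ is large. Order the $N=2^s$ binary words of length $s$ lexicographically. With orthonormal vectors indexed by prefixes, put
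$$a_i=\sum_{l:\,i_l=0}e_{i_1\dots i_{l-1}},\qquad b_i=\sum_{l:\,i_l=1}e_{i_1\dots i_{l-1}}.$$
Their norms are at most $\sqrt s$, and $\langle a_i,b_j\rangle$ is $1$ if $i<j$ and $0$ otherwise. Lemma 4 gives $a_i',b_i'\in\mathbb R^n$, $n\le Cs^3$, with the same inner products up to $1/4$. We can choose $s\ge cd^{1/3}$ so that $2n+1\le d$.

Number the words $1,\dots,N$, and put $P_i=(a_i',b_i',0)\in\mathbb R^{d-1}$. Let $\Omega(w,w')=\langle Uw,w'\rangle$ be the standard symplectic form on the first $2n$ coordinates, so that $U^T=-U$ and $\|U\|=1$. Then
$$\Omega(P_i,P_j)=\langle a_i',b_j'\rangle-\langle b_i',a_j'\rangle\in[\tfrac12,\tfrac32]\qquad(i<j).$$

Let $\vartheta=1/100$. For an infinite word $t$ over $\{1,\dots,N\}$, define
$$w(t)=\sum_k\vartheta^kP_{t_k},\qquad\psi(t)=-\sum_{k<l}\vartheta^{k+l}\Omega(P_{t_k},P_{t_l}).$$
Suppose that $t<t'$ first differ at position $j$, and use primes for the values at $t'$. Expansion gives
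$$\begin{aligned}\psi'-\psi+\Omega(w,w')&=\sum_{k\ge j}\vartheta^{2k}\Omega(P_{t_k},P_{t'_k})-\sum_{j\le k<l}\vartheta^{k+l}\Omega(P_{t'_k}-P_{t_k},P_{t_l}+P_{t'_l})\\&\ge\vartheta^{2j}\Big(\frac12-\frac{3\vartheta^2}{2(1-\vartheta^2)}-\frac{6\vartheta}{(1-\vartheta)(1-\vartheta^2)}\Big)\ge\frac{\vartheta^{2j}}4.\end{aligned}\tag{14}$$
Also $\Omega(P_{t_j},w'-w)\ge\vartheta^j\big(\frac12-\frac{3\vartheta}{1-\vartheta}\big)\ge\vartheta^j/4$. Hence, with constants depending on $d$,
$$c_d\vartheta^j\le\|w'-w\|\le C_d\vartheta^j,\qquad|\psi'-\psi|\le C_d\vartheta^j.\tag{15}$$

For $0<\nu<1$ and $x=(w,h)\in\mathbb R^{d-1}\times\mathbb R$, set
$$Fx=\nu^2x+\nu(Uw,1).$$
Then $g=I-F$ is an affine contraction, with constant $(1-\nu^2+\nu^4)^{1/2}$. Writing $\Phi(x)=h+\frac\nu2\|x\|^2$, we have
$$\nu^{-1}S(x,x')=\Phi(x')-\Phi(x)+\Omega(w,w')-\tfrac\nu2\|x'-x\|^2.\tag{16}$$
For small $\nu$, define $x(t)=(w(t),h(t))$ by
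$$h=\frac{\sqrt{1+2\nu y}-1}\nu,\qquad y=\psi-\tfrac\nu2\|w\|^2.$$
Then $\Phi(x(t))=\psi(t)$, and $h$ is a $2$-Lipschitz function of $y$ on the relevant bounded range. By (15), $\|x'-x\|\le C_d\vartheta^j$ uniformly in small $\nu$. By (14) and (16), we can fix $\nu$ so that $S(x(t),x(t'))>0$ whenever $t<t'$.

Let the $k$th block consist of the words with $k-1$ initial letters $N$, then the letter $1$, then $k^2$ arbitrary letters, and then only letters $1$. Listed in order, these blocks give a bounded infinite chain. By (15), the $k$th block has $N^{k^2}-1$ jumps of size at least $c_d\vartheta^{k+k^2}$. Therefore
$$\liminf_{\varepsilon\to0}\frac{\log J_\varepsilon(x)}{\log(1/\varepsilon)}\ge\frac{\log N}{\log100}>\frac s7.$$
Lemma 8 completes the proof. □

## 5. Conclusions

The strong convergence theorem of [1] treats all contractions alike, but a quantitative version cannot. For monotone problems and the weights of Assumption 2, Frobenius integrability is the exact condition for $O(\varepsilon^{-2})$ jumps, provided the space is finite-dimensional or $g$ is $C^1$. No contraction achieves a smaller exponent, and no admissible choice of weights restores this bound for a nonintegrable one.

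Our upper bounds do not cover general pseudomonotone operators or harmonic weights. We have also not determined the exact worst exponent for $C^1$ contractions of $\mathbb R^d$ when $d\ge3$. Theorems 2–4 show that it exceeds $2$ and lies between $cd^{1/3}$ and $\lfloor(d+3)/2\rfloor$.
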